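# A SHARP ERROR COMPARISON FOR MINIMAL RESIDUAL ACCELERATION OF POWER-BOUNDED LINEAR ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the error of minimal residual acceleration with that of any other polynomial acceleration of a consistent, possibly singular, linear iteration in a Banach space. Suppose the powers of the iteration operator $T$ are bounded by $M$. Then the error after $2n-1$ steps is at most $300M^2\max\{1,\|Q(T)\|\}$ times the error left by any acceleration polynomial $Q$ of degree $n$, for the same initial vector. No symmetry, spectral gap or condition number enters. In particular, if the basic iteration converges for every initial vector, then its minimal residual acceleration converges to the same solution. The number $2n-1$ and the linear dependence on $\|Q(T)\|$ cannot be improved, and arbitrarily slow growth of the powers can cause divergence.

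## §1. Introduction

The purpose of polynomial acceleration is to reduce the error of a basic iterative method, but the quantity available for minimization is the residual. For singular systems, such as those from Neumann problems and Markov chains, the two can be far apart. Their ratio is controlled by the smallest nonzero singular value, which is usually unknown and often tends to zero as the system grows.

This difficulty is visible in Cao's treatment [4] of singular systems. For a symmetrizable basic method, he defines conjugate gradient acceleration by the polynomials that minimize the norm of the error transition operator [4, Definition 3.2]. The conjugate gradient recurrences, however, minimize an energy seminorm, and their error bounds are given in that seminorm. One is led to ask whether a computable acceleration does as well, in the error itself, as the best polynomial. Without symmetrizability there is a more basic question: must the acceleration of a convergent method converge at all?

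Semi-iterative methods for singular matrices are studied in [6], GMRES for such matrices in [2, 12], and polynomial methods in Banach spaces in [14]. For positive semidefinite self-adjoint operators there is a detailed error theory that needs no spectral gap [8, 9, 13]. In that setting [10] compares conjugate gradients with gradient flow in the prediction error. General comparisons with the best polynomial lose a factor depending on the condition number; see [1]. For non-self-adjoint operators with nonclosed range, [5] studies when a solution lies in the closure of the Krylov space, and [3] analyses GMRES under a finite termination hypothesis.

Here we answer both questions. Let $\|T^j\|\le M$ for all $j$, in any norm, and let $\varepsilon^\nu$ be the error of the minimal residual acceleration for a consistent system. In §3 we prove
$$\|\varepsilon^\nu\|\le M^2\big(204\,\|Q(T)\varepsilon^0\|+96\,\|Q(T)^2\varepsilon^0\|\big) \tag{1.1}$$
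for every polynomial $Q$ with $Q(1)=1$ and $2\deg Q\le\nu+1$. The polynomial may be chosen with full knowledge of $T$ and of the solution. In §4 we deduce a necessary and sufficient condition for convergence. In §5 we replace power-boundedness by a resolvent condition near the point $1$, at the price of a constant depending on $T$. Sharpness is treated in §6.

The proof starts from the Cauchy transform of an extremal functional, a device familiar from Bernstein's problem of weighted polynomial approximation [11, Chapter VI]. We reflect this transform in a line and use it as a multiplier to split the error into two parts.

All results concern exact arithmetic without restarts, and the numerical constants have not been optimized. We work in a complex Banach space $X$. A real space can be complexified with the norm $\|u+iv\|=\max_\phi\|u\cos\phi+v\sin\phi\|$, which preserves operator norms and minimal residuals.

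All operators are bounded. We write $\mathcal N(B)$, $\mathcal R(B)$ and $\sigma(B)$ for the null space, range and spectrum of $B$. The set of polynomials $Q$ of degree at most $\nu$ with $Q(1)=1$ is denoted by $\mathcal P_\nu$.

## §2. Basic Iterative Methods

For a system $Ax=b$, consider the basic method
$$y^{j+1}=Ty^j+g,\qquad T=I-HA,\quad g=Hb,\quad y^0=x^0. \tag{2.1}$$
Put $B=I-T$. By a *solution* we mean a solution of
$$Bx=g. \tag{2.2}$$
This equation is equivalent to $Ax=b$ when $b\in\mathcal R(A)$ and $\mathcal N(HA)=\mathcal N(A)$.

A *polynomial acceleration* is a sequence $x^\nu$ in which $x^\nu$ is an affine combination of $y^0,\dots,y^\nu$. Let $\rho_\nu$ be the minimum of $\|g-Bx\|$ over all such combinations $x$. If $x^*$ is any solution and $\varepsilon^\nu=x^\nu-x^*$, then
$$\varepsilon^\nu=Q_\nu(T)\varepsilon^0\ \text{ with } Q_\nu\in\mathcal P_\nu,\qquad \rho_\nu=\min_{Q\in\mathcal P_\nu}\|BQ(T)\varepsilon^0\|. \tag{2.3}$$

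**Definition 2.1.** *Let $\kappa\ge1$. The iterate $x^\nu$ is $\kappa$-minimal if $\|g-Bx^\nu\|\le\kappa\rho_\nu$. An acceleration is $\kappa$-minimal if all its iterates are.*

The case $\kappa=1$ is minimal residual acceleration. In a Hilbert space it is GMRES [15] applied to (2.2). In real $\ell^1$ or $\ell^\infty$ spaces of finite dimension, each step is a linear program. Values $\kappa>1$ cover approximate minimization and minimization in an equivalent norm.

**Definition 2.2.** *The method* (2.1) *is $M$-stable if $\sigma(B)$ lies in the closed right half-plane and*
$$\|(\lambda-B)^{-1}\|\le M/|\operatorname{Re}\lambda|,\qquad \operatorname{Re}\lambda<0. \tag{2.4}$$

This is the Kreiss resolvent condition, and necessarily $M\ge1$. It holds if $\|T^j\|\le M$ for all $j\ge0$, because the Neumann series gives the bound $M/(|1-\lambda|-1)$.

It also holds with $M=1$ if $X$ is a Hilbert space and $\operatorname{Re}(Bv,v)\ge0$ for all $v$. This includes the symmetrizable methods of [4], for which $WBW^{-1}$ is symmetric positive semidefinite, in the norm $\|v\|_W=\|Wv\|_2$. Thus an $M$-stable method need not converge.

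Write
$$U=\overline{\mathcal R(B)},\qquad R_t=t(t+B)^{-1}.$$

**Lemma 2.1.** *Suppose that, for all small $t>0$, the point $-t$ lies in the unbounded component of $\mathbb C\setminus\sigma(B)$ and $\|R_t\|\le M$. Then $R_tv=v$ for $v\in\mathcal N(B)$, and $R_tv\to0$ as $t\to0$ for $v\in U$. Each such $R_t$ is a norm limit of operators $Q(T)$ with $Q$ a polynomial and $Q(1)=1$.*

*Proof.* The first two assertions follow from $R_tB=t(I-R_t)$ and the bound on $R_t$. By Runge's theorem, $t/(t+\lambda)$ is a uniform limit of polynomials on a neighborhood of $\sigma(B)\cup\{0\}$. Divide these polynomials by their values at $0$. ∎

The lemma applies to every $M$-stable method.

## §3. Polynomial Acceleration Based on a Stable Basic Iterative Method

Fix a solution $x^*$ and an index $\nu$, and put $\rho=\rho_\nu$. We use the spectral variable $\lambda$ of $B$. Thus
$$\varepsilon^\nu=p(B)\varepsilon^0,\qquad p(\lambda)=Q_\nu(1-\lambda),\qquad p(0)=1.$$

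**Lemma 3.1.** *Let $\rho>0$. There is a linear functional $\psi$ with $\|\psi\|\le1/\rho$ such that the function*
$$h(\lambda)=1-\lambda\,\psi\big((\lambda-B)^{-1}B\varepsilon^0\big),\qquad\lambda\notin\sigma(B),$$
*is $O(|\lambda|^{-\nu-1})$ at infinity and satisfies*
$$f(\lambda)h(\lambda)=f(0)-\lambda\,\psi\big((\lambda-B)^{-1}Bf(B)\varepsilon^0\big) \tag{3.1}$$
*for every polynomial $f$ of degree at most $\nu+1$.*

*Proof.* By (2.3), $\rho|k(0)|\le\|Bk(B)\varepsilon^0\|$ for every polynomial $k$ of degree at most $\nu$. The Hahn–Banach theorem gives $\psi$ with $\|\psi\|\le1/\rho$ and
$$\psi(Bk(B)\varepsilon^0)=k(0),\qquad\deg k\le\nu.$$
Taking $k(z)=\lambda(f(\lambda)-f(z))/(\lambda-z)$ gives (3.1). For large $\lambda$ we have
$$h(\lambda)=-\sum_{j\ge1}\lambda^{-j}\psi(B^{j+1}\varepsilon^0),$$
and the terms with $j\le\nu$ vanish. ∎

**Lemma 3.2.** *Let* (2.1) *be $M$-stable, let $x^\nu$ be $\kappa$-minimal, and let $\rho>0$. Let $q$ be a polynomial of degree at most $\nu$ with $q(0)=1$. Suppose*
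$$E=\|q(B)\varepsilon^0\|,\qquad 0<a\le\frac{\rho}{8ME},\qquad D=|q(-2a)|.$$
*Then $|q(-2a)h(-2a)|\ge\frac12$ and*
$$\|\varepsilon^\nu\|\le\kappa M\Big[16MDE+\Big(\frac32+10D\Big)\frac\rho a\Big]. \tag{3.2}$$

*Proof.* Note that $E>0$, since $\rho\le\|B\|E$. We use (3.1) together with
$$B(\lambda-B)^{-1}=\lambda(\lambda-B)^{-1}-I.$$
At $\lambda=-2a$ we get
$$|q(-2a)h(-2a)-1|\le4MaE/\rho\le\tfrac12. \tag{3.3}$$
This proves the first assertion, and gives $1/|h(-2a)|\le2D$.

Let $L$ be the line $\operatorname{Re}\lambda=-a$. On $L$ put $w=|\lambda|/a\ge1$. Taking $f=p$ and $f=q$ in (3.1), we obtain on $L$
$$|ph|\le1+M\kappa w\le2M\kappa w,\qquad |qh|\le1+\frac{2MaE}{\rho}w^2\le\frac54w^2. \tag{3.4}$$

Now reflect $h$ in $L$. For $\operatorname{Re}\lambda>-2a$ define
$$\eta(\lambda)=\overline{h(-2a-\bar\lambda)}\Big/\overline{h(-2a)},\qquad \tau(\lambda)=\frac{2a}{\lambda+2a}.$$
Both functions are analytic in this half-plane, which contains $\sigma(B)$, and $\eta(0)=\tau(0)=1$. The reflection fixes every point of $L$. Hence
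$$|\eta|\le2D|h|,\qquad|\tau|=2/w\qquad\text{on }L. \tag{3.5}$$
Put
$$\varphi_1=p\eta\tau^3,\qquad\varphi_2=\frac{\tau-q\eta\tau^3}{\lambda}.$$
The singularity of $\varphi_2$ at $0$ is removable. Since $(1-\tau)/\lambda=1/(\lambda+2a)$, we have
$$p=\varphi_1q+\Big(\frac1{\lambda+2a}+\varphi_2\Big)\lambda p.$$
The holomorphic functional calculus therefore gives
$$\varepsilon^\nu=\varphi_1(B)\,q(B)\varepsilon^0+\big[(B+2a)^{-1}+\varphi_2(B)\big]B\varepsilon^\nu. \tag{3.6}$$

By (3.4) and (3.5),
$$|\varphi_1|\le\frac{32M\kappa D}{w^2},\qquad|\varphi_2|\le\frac{2+20D}{aw^2}\qquad\text{on }L.$$
Both functions are $O(|\lambda|^{-2})$ in $\operatorname{Re}\lambda\ge-a$, because $\eta=O(|\lambda|^{-\nu-1})$. So the contour in the Cauchy integral for $\varphi_i(B)$ can be moved to $L$. There the resolvent has norm at most $M/a$, and $\int_Lw^{-2}|d\lambda|=\pi a$. Thus
$$\|\varphi_1(B)\|\le16M^2\kappa D,\qquad\|\varphi_2(B)\|\le M(1+10D)/a.$$
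Insert these bounds in (3.6), together with $\|(B+2a)^{-1}\|\le M/(2a)$ and $\|B\varepsilon^\nu\|\le\kappa\rho$. ∎

The number $D$ can be estimated by applying (3.1) to $q^2$. This gives the main result.

**Theorem 3.1.** *Let* (2.1) *be $M$-stable, let $x^*$ be any solution, and let $x^\nu$ be $\kappa$-minimal. If $Q\in\mathcal P_n$ and $\nu\ge2n-1$, then*
$$\|\varepsilon^\nu\|\le\kappa M^2\big(204\,\|Q(T)\varepsilon^0\|+96\,\|Q(T)^2\varepsilon^0\|\big). \tag{3.7}$$
*In particular,*
$$\|\varepsilon^\nu\|\le300\,\kappa M^2\max\{1,\|Q(T)\|\}\,\|Q(T)\varepsilon^0\|. \tag{3.8}$$

*Proof.* Put $q(\lambda)=Q(1-\lambda)$, $E=\|q(B)\varepsilon^0\|$ and $E_2=\|q(B)^2\varepsilon^0\|$.

Suppose first that $\rho=0$. Then $\varepsilon^\nu\in\mathcal N(B)$, while $q(B)\varepsilon^0-\varepsilon^\nu\in\mathcal R(B)$. Lemma 2.1 gives $\varepsilon^\nu=\lim_{t\to0}R_tq(B)\varepsilon^0$, so $\|\varepsilon^\nu\|\le ME$.

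If $\rho>0$, apply Lemma 3.2 with $a=\rho/(8ME)$. We obtain
$$\|\varepsilon^\nu\|\le\kappa M^2(12+96D)E.$$
Since $\deg q^2\le\nu+1$, identity (3.1) gives
$$|q(-2a)^2h(-2a)|\le1+\frac{4MaE_2}{\rho}=1+\frac{E_2}{2E}.$$
Dividing by $|q(-2a)h(-2a)|\ge\frac12$, we find $D\le2+E_2/E$. This proves (3.7), and (3.8) follows. ∎

For comparison with the basic method itself, fewer extra steps suffice.

**Theorem 3.2.** *Let $\|T^j\|\le M$ for all $j\ge0$, let $x^*$ be any solution, and let $x^\nu$ be $\kappa$-minimal. Then*
$$\|x^\nu-x^*\|\le300\,\kappa M^2\,\frac{\nu+1}{\nu-n+1}\,\|y^n-x^*\|,\qquad0\le n\le\nu. \tag{3.9}$$

*Proof.* Take $q(\lambda)=(1-\lambda)^n$, so that $E=\|y^n-x^*\|$. The case $\rho=0$ is treated as above.

Put $k=\nu-n+1$. The polynomial $\mu^n(1+\mu+\dots+\mu^{k-1})/k$ belongs to $\mathcal P_\nu$. Hence
$$\rho\le\|(I-T^k)T^n\varepsilon^0\|/k\le2ME/k.$$
Choose $a=\min\{\rho/(8ME),\,1/(2\nu+2)\}$. Then $D=(1+2a)^n<3$ and $\rho/a\le8ME(\nu+1)/k$. Now (3.2) gives (3.9). ∎

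## §4. Convergence of the Accelerated Method

We next show that, for a stable basic method, minimal residual acceleration finds a solution whenever any polynomial acceleration does.

**Theorem 4.1.** *Let* (2.1) *be $M$-stable, and fix $x^0$ and $\kappa\ge1$. The following are equivalent:*

(i) *Equation* (2.2) *has a solution in $x^0+U$.*

(ii) *Some polynomial acceleration converges to a solution.*

(iii) *Every $\kappa$-minimal acceleration converges in norm to a solution.*

*The solution in* (i) *is unique and is the limit in* (ii) *and* (iii). *If $X$ is reflexive, these conditions hold if and only if* (2.2) *is consistent.*

*Proof.* Lemma 2.1 gives $\mathcal N(B)\cap U=\{0\}$, which proves uniqueness. Minimal residual iterates exist, so (iii) implies (ii). If (ii) holds, then $g-Bx^0\in\mathcal R(B)$. All iterates therefore lie in $x^0+\mathcal R(B)$, and (i) follows.

Assume (i), and let $x^*$ be the solution with $\varepsilon^0\in U$. Apply (3.7) with a fixed $Q$, and then let $Q(T)$ tend to $R_t$. This gives
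$$\limsup_{\nu\to\infty}\|\varepsilon^\nu\|\le\kappa M^2\big(204\|R_t\varepsilon^0\|+96\|R_t^2\varepsilon^0\|\big).$$
The right side tends to $0$ with $t$, so (iii) holds.

Finally, let $X$ be reflexive and let $z$ be a solution. The bounded family $R_t(z-x^0)$ has a weak limit $v$ along some sequence $t\to0$. We have $Bv=0$, because $BR_t\to0$. Also $z-x^0-v\in U$, because $I-R_t$ maps into $\mathcal R(B)$. Thus $z-v$ satisfies (i). ∎

**Corollary 4.1.** *If the basic method converges for every initial vector, then every $\kappa$-minimal acceleration converges to the same limit as the basic method with the same initial vector.*

*Proof.* The powers $T^j$ converge strongly, so they are uniformly bounded by the Banach–Steinhaus theorem. The basic method is itself a polynomial acceleration, and its limit is a solution. Apply Theorem 4.1. ∎

We now return to the definition in [4]. Let $\|\cdot\|_U$ denote the norm of an operator restricted to $U$.

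**Corollary 4.2.** *Let* (2.1) *be $M$-stable, let $x^*\in x^0+U$ be a solution, and let $x^\nu$ be $\kappa$-minimal. Then*
$$\|\varepsilon^\nu\|\le300\,\kappa M^2\min_{Q\in\mathcal P_n}\|Q(T)\|_U\,\|\varepsilon^0\|,\qquad\nu\ge2n-1. \tag{4.1}$$
*For a symmetrizable method in finite dimension, both minimal residual and conjugate gradient acceleration in the $W$-inner product satisfy*
$$\|\varepsilon^\nu\|_W\le300\min_{Q\in\mathcal P_n}\ \max_{\mu\in\sigma(T)\setminus\{1\}}|Q(\mu)|\ \|\varepsilon^0\|_W,\qquad\nu\ge2n-1. \tag{4.2}$$

*Proof.* The subspace $U$ is invariant under $T$, and the minimum in (4.1) is at most $1$. So (4.1) follows from (3.7). In the symmetrizable case $M=1$, and $B$ is self-adjoint and positive definite on $U$. This gives (4.2) for the minimal residual iterate. For a positive definite system, the conjugate gradient error is no longer than the minimal residual error at the same step [9, Theorem 7:5]. ∎

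Thus any estimate of $\min\|Q(T)\|_U$ gives an error estimate without a condition number in front. The next application uses a norm that does not come from an inner product.

**Corollary 4.3.** *Let $P$ be a Markov kernel with a stationary distribution $\pi$, and let $x^0$ be a probability measure. Let $x^\nu$ minimize the total variation norm $\|xP-x\|$ among affine combinations of $x^0,x^0P,\dots,x^0P^\nu$. Then*
$$\|x^\nu-\pi\|\le300\,\|x^0P^n-\pi\|,\qquad\nu\ge2n-1.$$

*Proof.* The map $x\mapsto xP$ is a contraction on the space of complex measures. Use (3.8) with $Q(\mu)=\mu^n$. ∎

The chain need not be finite or reversible, and $\pi$ is not used in computing the signed measure $x^\nu$.

## §5. Polynomial Acceleration under a Local Condition

Condition (2.4) restricts the whole spectrum. We now show that a resolvent bound on one side of $\lambda=0$ is enough, provided the spectrum does not separate that side from infinity. A comparison of harmonic measures takes the place of reflection.

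**Theorem 5.1.** *Suppose the unbounded component of $\mathbb C\setminus\sigma(B)$ contains an open disc $\Delta$ with $0\in\partial\Delta$, and*
$$\|(\lambda-B)^{-1}\|\le M/\operatorname{dist}(\lambda,\partial\Delta),\qquad\lambda\in\Delta.$$
*Then there is a constant $C$, depending only on $B$, such that*
$$\|\varepsilon^\nu\|\le C\kappa\big(\|Q(T)\varepsilon^0\|+\|Q(T)^2\varepsilon^0\|\big) \tag{5.1}$$
*for every solution $x^*$, every $Q\in\mathcal P_n$ and every $\kappa$-minimal iterate with $\nu\ge2n-1$. The conclusions of Theorem* 4.1 *also hold.*

*Proof.* Multiplying $B$ and $g$ by a number of modulus one changes neither the admissible iterates nor their residual norms. So we may assume that the center of $\Delta$ is negative. Then Lemma 2.1 applies. The proof of Theorem 4.1 used only that lemma and an inequality of the form (5.1), so it suffices to prove (5.1).

We keep the notation $p,q,E,E_2,h,\tau$ of §3. As before, we may assume $\rho>0$. Below, the positive constants $c,C,C_1,a_0$ depend only on $B$.

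Let $\Delta'\subset\Delta$ be the disc of half the radius tangent to $\partial\Delta$ at $0$. Join $\Delta'$ to the exterior of a large circle by a thin corridor whose closure avoids $\sigma(B)\cup\{0\}$, and round the corners. The resulting domain is the exterior of a smooth Jordan curve $\Gamma$. It agrees with $\Delta'$ near $0$, and its closure meets $\sigma(B)$ at most at $0$.

For $0<a\le a_0$, with $a_0$ small, the translate $\Gamma_a=\Gamma-a$ has $\sigma(B)\cup\{0\}$ inside and $-2a$ outside. With $w=|\lambda|/a$ we have on $\Gamma_a$
$$w\ge c,\qquad|\tau|\le C/w,\qquad\|(\lambda-B)^{-1}\|\le C/a.$$
The last bound holds near $0$ because $\overline{\Delta'}-a$ has distance $a$ from $\partial\Delta$. Elsewhere the resolvent is bounded. Moreover,
$$\int_{\Gamma_a}\frac{1+|\log w|}{w^2}\,|d\lambda|\le Ca. \tag{5.2}$$

Let $\omega_i$ be the harmonic measure of the interior of $\Gamma_a$ at $0$. Let $\omega_e$ be that of the exterior, including infinity, at $-2a$. By Kellogg's theorem [7, Chapter II], the conformal maps of the two sides of $\Gamma$ onto a disc extend smoothly to $\Gamma$ with nonzero derivative. The Poisson formula then shows that both measures have densities between $c/(aw^2)$ and $C/(aw^2)$.

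Choose $a=\min\{a_0,\ \rho/(4(1+M)E)\}$, and put $K=1+E_2/E$. From (3.1) we get $|qh|\ge\frac12$ at $-2a$, and
$$|ph|\le C\kappa w,\qquad|qh|\le C_1w^2,\qquad|q^2h|\le CKw^2\qquad\text{on }\Gamma_a. \tag{5.3}$$

The function $qh$ is analytic on the closed exterior, including infinity. Hence $\int\log|qh|\,d\omega_e\ge-\log2$. By (5.2), the nonnegative function
$$v=\log\big(C_1w^2/|qh|\big)$$
satisfies $\int v\,d\omega_e\le C$. Since the two measures are comparable, also $\int v\,d\omega_i\le C$. The identity $h=(qh)^2/(q^2h)$ and (5.3) give $\log|h|\ge-2v-\log K-C$ almost everywhere on $\Gamma_a$. Therefore
$$\int\log|h|\,d\omega_i\ge-\log K-C.$$

Take the bounded outer function in the interior of $\Gamma_a$ with boundary modulus $|h|$, and divide it by its value at $0$. We obtain an analytic function $\eta$ with $\eta(0)=1$ and $|\eta|\le CK|h|$ almost everywhere on $\Gamma_a$.

Define $\varphi_1,\varphi_2$ as in Lemma 3.2, using this $\eta$. Identity (3.6) still holds. Cauchy integrals over $\Gamma_a$, with (5.2) and (5.3), give
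$$\|\varphi_1(B)\|\le C\kappa K,\qquad\|\varphi_2(B)\|\le CK/a.$$
Hence $\|\varepsilon^\nu\|\le C\kappa K(E+\rho/a)$. Finally, $\rho\le\|B\|E$ and the choice of $a$ give $\rho/a\le CE$. This proves (5.1). ∎

## §6. Sharpness of the Error Bounds

In the following examples $g=0$, $x^*=0$ and $\kappa=1$. Appending a zero block to $B$ makes any of them singular without changing the errors.

**Theorem 6.1.** (i) *For every $n\ge2$, inequality* (3.7) *fails at $\nu=2n-2$, whatever the numerical constants, even for real symmetric $T$ with $\|T\|_2\le1$.*

(ii) *For every $\nu\ge1$ there are such matrices $T$, vectors $\varepsilon^0$ and polynomials $Q\in\mathcal P_1$ with $\|Q(T)\|_2$ arbitrarily large and*
$$\|\varepsilon^\nu\|_2\ge c_\nu\|Q(T)\|_2\,\|Q(T)\varepsilon^0\|_2>0,$$
*where $c_\nu$ depends only on $\nu$.*

(iii) *For $1\le n\le\nu$ there are contractions in the $\ell^1$ norm for which $\|\varepsilon^\nu\|_1/\|T^n\varepsilon^0\|_1$ is arbitrarily close to $(\nu+1)/(\nu-n+1)$.*

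*Proof.* Let $0<s<1$, $0<\gamma\le1/\nu$ and $c>0$. Put
$$B=\operatorname{diag}(s,\lambda_1,\dots,\lambda_\nu),\qquad\lambda_j=1+j\gamma,\qquad\varepsilon^0=(1,c,\dots,c).$$
The polynomial $p_0(\lambda)=\prod_j(1-\lambda/\lambda_j)$ leaves a residual of norm at most $s$. So the minimal residual polynomial $p$ satisfies $|p(\lambda_j)|\le s/c$. Lagrange interpolation of $p-p_0$ at $0,\lambda_1,\dots,\lambda_\nu$ gives
$$|p(s)-p_0(s)|\le\nu\,\frac{s^2}{c}\Big(\frac2\gamma\Big)^{\nu-1}. \tag{6.1}$$
Also $\|\varepsilon^\nu\|_2\ge|p(s)|$, and $p_0(s)\to1$ as $s\to0$.

For (i), take $\nu=2n-2$, $c=1$ and $s=\gamma^{n-5/4}$, and let $\gamma\to0$. The right side of (6.1) is $O(\gamma^{1/2})$, so $\liminf\|\varepsilon^\nu\|_2\ge1$. But $q(\lambda)=(1-\lambda/s)(1-\lambda)^{n-1}$ satisfies $\|q(B)\|_2=O(\gamma^{1/4})$.

For (ii), take $\gamma=1/\nu$ and $c=4\nu(2\nu)^{\nu-1}s^2$. By (6.1), $\|\varepsilon^\nu\|_2\ge\frac12$ for small $s$. For $q(\lambda)=1-\lambda/s$, the norm $\|q(B)\|_2$ has order $1/s$ and $\|q(B)\varepsilon^0\|_2$ has order $s$.

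For (iii), let $0<\xi<1$, and let $f_0,\dots,f_\nu$ be the coordinate vectors. Let $T$ be the cyclic shift $f_j\mapsto f_{j+1}$, except that $Tf_{n-1}=\xi f_n$. Take $\varepsilon^0=f_0$, so that $\|T^n\varepsilon^0\|_1=\xi$.

For $Q(\mu)=\sum_{j=0}^\nu c_j\mu^j$, put $d_0=c_0-\xi c_\nu$ and $d_j=c_j-c_{j-1}$ for $j\ge1$. The residual norm is
$$\sum_{j<n}|d_j|+\xi\sum_{j\ge n}|d_j|,$$
and the condition $Q(1)=1$ becomes
$$\sum_{j=0}^\nu\Big(\nu+1-j+\frac{(\nu+1)\xi}{1-\xi}\Big)d_j=1.$$
For small $\xi$, the unique minimizer has $d_j=0$ for $j\ne n$. Every component of its error equals $\xi d_n/(1-\xi)$, and $d_n\to1/(\nu-n+1)$ as $\xi\to0$. ∎

We finally show that the half-plane in (2.4) cannot be replaced by a wider sector, and that no unbounded growth rate of the powers can be allowed.

**Theorem 6.2.** *Let $\pi/2<\theta<\pi$, $r>0$ and $w_j\to\infty$. Let $\Sigma$ be the closed sector $|\arg\lambda|\le\theta$, $|\lambda|\le r$. There is an operator $B$ on $\ell^2$ with*
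$$\|(\lambda-B)^{-1}\|\le\frac1{\operatorname{dist}(\lambda,\Sigma)}\quad(\lambda\notin\Sigma),\qquad\|T^j\|\le\max\{3,w_j\}, \tag{6.2}$$
*and an initial vector for which some polynomial acceleration converges to a solution, while the minimal residual iterates are unbounded.*

*Proof.* We first construct finite blocks that amplify the error. Put $\alpha=2\theta/\pi\in(1,2)$ and $\beta=1/\alpha$. Identify $\mathbb C^m$ with power series modulo $z^m$, and let $B_m$ be multiplication by $(1-z)^\alpha$.

Multiplication by an analytic function has norm at most its supremum on the unit disc. Hence $\|B_m\|\le4$, and $tB_m$ satisfies the resolvent bound in (6.2) for $0<t\le r/4$.

Take $e=(1-z)^{-1}=(1,\dots,1)$, which is a cyclic vector for $B_m$. Define a functional $\phi$ on $\mathbb C^m$ by
$$\phi(B_mf(B_m)e)=f(0),\qquad\deg f<m,$$
and put $\phi_j=\phi(z^j)$. Substitute $u=1-(1-z)^\alpha$, that is, $z=Z(u)=1-(1-u)^\beta$. The polynomial $f$ belonging to $z^j$ satisfies
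$$f(1-u)\equiv Z(u)^j(1-u)^{\beta-1}\pmod{u^m}.$$
Writing $[u^k]$ for the coefficient of $u^k$, we obtain
$$\phi_j=[u^{m-1}]\,Z^j(1-u)^{\beta-2},\qquad\phi_j-\phi_{j+1}=[u^{m-1}]\,Z^j(1-u)^{2\beta-2}.$$
The series $Z$ has nonnegative coefficients. Therefore
$$0\le\phi_{m-1}\le\dots\le\phi_0\le Cm^{1-\beta}.$$

The minimal residual error at step $m-1$ is $B_m^{-1}v$, where $v_j=\phi_j/\sum_i\phi_i^2$. The entries of $v$ are nonnegative and nonincreasing, and their sum is at least $1/\phi_0$. So the entries with $j\le m/2$ have sum at least $cm^{\beta-1}$.

The $k$-th coefficient of $(1-z)^{-\alpha}$ is at least $ck^{\alpha-1}$. Hence every entry of $B_m^{-1}v$ with index at least $3m/4$ is at least $cm^{\alpha+\beta-2}$. For large $m$ this gives
$$\|B_m^{-1}v\|_2\ge c\,m^{\alpha+1/\alpha-2}\,\|e\|_2, \tag{6.3}$$
and the exponent is positive.

We now assemble the blocks. By (6.3), choose $m_j$ and a multiple $e_j$ of $(1,\dots,1)\in\mathbb C^{m_j}$, of norm $2^{-j}$, whose error at step $m_j-1$ has norm greater than $j$. Set
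$$B=\bigoplus_jt_jB_{m_j},\qquad\varepsilon^0=\bigoplus_je_j,\qquad\nu_j=m_1+\dots+m_j-1,$$
where $r/4\ge t_1>t_2>\cdots>0$ will be chosen inductively.

Suppose $t_1,\dots,t_{j-1}$ are fixed. Keep only the first $j$ blocks, and write $t=t_j$ and $m=m_j$. Put
$$\Pi(\lambda)=\prod_{i<j}(1-\lambda/t_i)^{m_i}.$$
The minimal residual polynomial at step $\nu_j$ can be written as
$$p_t(\lambda)=\Pi(\lambda)k_t(\lambda/t)+\lambda l_t(\lambda),$$
with $\deg l_t<\deg\Pi$, $\deg k_t<m$ and $k_t(0)=1$. Let $k_*$ and $\rho_*$ be the minimal residual polynomial and residual norm for $B_m,e_j$ at step $m-1$. Comparison with $\Pi(\lambda)k_*(\lambda/t)$ shows that $p_t$ has residual norm at most $t\rho_*+O(t^2)$.

On the earlier blocks the residual is, up to sign, $B^2l_t(B)\varepsilon^0$. These blocks are invertible and have distinct eigenvalues, so this is an injective linear function of $l_t$. Thus $l_t=O(t)$. The last block now gives
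$$\|B_mk_t(B_m)e_j\|_2\le\rho_*+O(t).$$
By uniqueness of the least squares minimizer, $k_t\to k_*$. For small $t_j$, the error in block $j$ therefore has norm greater than $j$.

The least squares problem at step $\nu_j$ has a positive definite Gram matrix already on the first $j$ blocks. All later blocks together change its data by $O(t_{j+1}^2)$. So $\|\varepsilon^{\nu_j}\|>j$ remains true for the full operator if $t_{j+1}$ is small enough.

It remains to control the powers. The only eigenvalue of $B_m$ is $1$, so $B_m$ has positive definite real part in some inner product. Hence $\|(I-tB_m)^k\|\le L_m$ for all $k$ and all small $t$, with $L_m$ independent of $k$ and $t$. Also $\|(I-tB_m)^k\|\le\exp(4kt)$. We require in addition that $4kt_j\le1$ for the finitely many $k$ with $w_k<L_{m_j}$. This proves (6.2).

Finally, $B$ has dense range, and (6.2) shows that Lemma 2.1 applies. So $R_t\varepsilon^0\to0$, and polynomial approximations of $R_t$ give a convergent acceleration. ∎

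**Corollary 6.1.** *Let $\Omega$ be a closed Jordan region with piecewise $C^2$ boundary and $0\in\partial\Omega$. Consider all operators $B$ on Banach spaces that satisfy, for some $M$,*
$$\|(\lambda-B)^{-1}\|\le M/\operatorname{dist}(\lambda,\Omega),\qquad\lambda\notin\Omega.$$
*Minimal residual acceleration converges for every such $B$ and all data with a solution in $x^0+U$ if and only if the interior angle of $\Omega$ at $0$ is at most $\pi$.*

*Proof.* If the angle is at most $\pi$, there is a disc outside $\Omega$ touching it at $0$, and Theorem 5.1 applies. If the angle exceeds $\pi$, then $\Omega$ contains a rotated copy of a sector $\Sigma$ from Theorem 6.2. Rotating the operator of that theorem leaves its minimal residual iterates unchanged. ∎

## References

[1] N. Amsel, T. Chen, A. Greenbaum, C. Musco and C. Musco, Nearly optimal approximation of matrix functions by the Lanczos method, in Advances in Neural Information Processing Systems 37, 2024.

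[2] P.N. Brown and H.F. Walker, GMRES on (nearly) singular systems, *SIAM J. Matrix Anal. Appl.*, **18** (1997), 37–51.

[3] D. Calvetti, B. Lewis and L. Reichel, On the regularizing properties of the GMRES method, *Numer. Math.*, **91** (2002), 605–625.

[4] Z.H. Cao, Polynomial acceleration methods for solving singular systems of linear equations, *J. Comput. Math.*, **9** (1991), 378–387.

[5] N. Caruso, A. Michelangeli and P. Novati, On Krylov solutions to infinite-dimensional inverse linear problems, arXiv:1811.08202.

[6] M. Eiermann, I. Marek and W. Niethammer, On the solution of singular linear systems of algebraic equations by semiiterative methods, *Numer. Math.*, **53** (1988), 265–283.

[7] J.B. Garnett and D.E. Marshall, Harmonic Measure, Cambridge University Press, Cambridge, 2005.

[8] M. Hanke, Conjugate Gradient Type Methods for Ill-Posed Problems, Longman, Harlow, 1995.

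[9] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards*, **49** (1952), 409–436.

[10] L. Hucker, M. Reiß and T. Stark, Comparing regularisation paths of (conjugate) gradient estimators in ridge regression, preprint, 2025.

[11] P. Koosis, The Logarithmic Integral I, Cambridge University Press, Cambridge, 1988.

[12] K. Morikuni and M. Rozložník, On GMRES for singular EP and GP systems, arXiv:1705.03153.

[13] A.S. Nemirovskii, The regularizing properties of the adjoint gradient method in ill-posed problems, *USSR Comput. Math. Math. Phys.*, **26**:2 (1986), 7–16.

[14] O. Nevanlinna, Convergence of Iterations for Linear Equations, Birkhäuser, Basel, 1993.

[15] Y. Saad and M.H. Schultz, GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems, *SIAM J. Sci. Statist. Comput.*, **7** (1986), 856–869.
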